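# Sharp oscillation bounds for a viscosity iteration combining ergodic means with a resolvent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cholamjiak proved the strong convergence of a viscosity iteration in Hilbert space that composes a strict pseudocontraction, a resolvent, and means of a nonexpansive semigroup. We determine how much this iteration can oscillate. We use Cesàro or Abel means whose averaging time is a power of $n$, constant resolvent and relaxation parameters, and a constant anchor at distance one from the solution set, which is also the starting point. For weights $\alpha_n=cn^{-a}$ with $0<a\le1$ and $c$ small, the worst-case number of jumps larger than a fixed $\varepsilon<1$ among the first $N$ iterates has exact order $N^{a/2}$. For $a<1$, the worst-case number of returns from a small neighborhood of the limit to one of the starting point has exact order $N^{\min\{a/2,1-a\}}$. The upper bounds hold for nonlinear data. The lower bounds are attained by linear data, in a finite dimension depending on $N$. In this setting, no admissible nonincreasing weights give a bound on the number of jumps that is independent of $N$.

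**MSC:** 47H09; 47H10; 47H20; 47J25

**Keywords:** viscosity approximation; nonexpansive semigroup; maximal monotone operator; fluctuation; lower bound

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $F(T)$ is the set of fixed points of a mapping $T:H\to H$. For $0\le\kappa<1$, we call $T$ a *$\kappa$-strict pseudocontraction* if

$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\quad x,y\in H,$$

and *nonexpansive* if this holds with $\kappa=0$. The resolvent of a maximal monotone operator $M$ is $J_\lambda^M=(I+\lambda M)^{-1}$.

In 1967, Halpern [7] proposed approximating a fixed point of a nonexpansive mapping by

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n. \tag{1.1}$$

Moudafi [16] replaced the anchor $u$ by an $\alpha$-contraction $f$. Marino and Xu [15] added a bounded linear operator $A$ with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$. For a nonexpansive semigroup $\mathcal S=\{S(t)\}$, the mapping $T$ can be replaced by ergodic means $S(\mu_n)x=\int S(t)x\,d\mu_n(t)$; see [14, 18, 19].

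In 2012, Cholamjiak [3] combined these methods with the proximal point algorithm. With constant parameters $0<\beta<1$, $\lambda>0$ and $\kappa<\delta<1$, and with $\gamma>0$, $\gamma\alpha<\bar\gamma$, the scheme is

$$\begin{cases}y_n=J_\lambda^M\big(\delta x_n+(1-\delta)Tx_n\big),\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta x_n+\big((1-\beta)I-\alpha_nA\big)S(\mu_n)y_n,\end{cases} \tag{1.2}$$

where $T$ is a $\kappa$-strict pseudocontraction. Suppose that $F=F(\mathcal S)\cap M^{-1}(0)\cap F(T)$ is nonempty, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then $\{x_n\}$ converges strongly to a point of $F$ when the means are left regular and $\|\mu_{n+1}-\mu_n\|\to0$. The concrete cases are the Cesàro and Abel means of [3, Corollaries 3.4–3.6].

Even (1.1) has no rate of convergence that is uniform in $T$, as slow rotations of the plane show. The next strengthening one can ask for is a uniform bound on the number of $\varepsilon$-fluctuations, that is, of successive jumps larger than $\varepsilon$. Kohlenbach and Safarik [13] compare such bounds with the weaker rates of metastability.

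A bound $O(\varepsilon^{-2})$ holds for the ergodic averages of a linear contraction in Hilbert space, by Jones, Ostrovskii and Rosenblatt [8]. It also holds for the implicit form of (1.1), by the argument analyzed in [11]. For explicit viscosity and Halpern-type schemes, the closest results we know are of two kinds. There are rates of asymptotic regularity, including $\|x_{n+1}-x_n\|=O(1/n)$ for suitable weights [2, 5, 17], and there are rates of metastability [4, 12]. We know of no earlier upper or lower bound on the fluctuations of (1.2).

In this work, we show that the theorem of [3] admits no such strengthening, and we find the exact size of the failure. Take the means (M1)–(M3) below, $A=I$, $\gamma f\equiv u=x_1$ with $\operatorname{dist}(u,F)=1$, and $\alpha_n=cn^{-a}$ with $0<a\le1$ and $0<c\le1-\beta$. The worst case over all operators is as follows.

- For $\varepsilon<1$, the first $N$ iterates have of order $N^{a/2}$ fluctuations larger than $\varepsilon$.
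- For $1<\varepsilon<2$, the order is still $N^{a/2}$ if $a>2/3$, but the number is bounded if $a<2/3$.
- For $a<1$, the iterates can nearly reach their limit and then nearly return to $x_1$ of order $N^{\min\{a/2,1-a\}}$ times.

The cause is the composition introduced in (1.2). For $a<1$ and one-parameter semigroups, the means alone give $\|x_{n+1}-x_n\|=O(1/n)$, and so do the other two operators without the means. When a mean is composed with a resolvent, their generators add to first order, with a ratio $s$ that grows with the averaging time. The iteration therefore sweeps through an operator pencil $K+sL$. We construct a self-adjoint pencil with an eigenvalue that is alternately zero and positive on many intervals, while its eigenvector stays near $u$.

## 2 Preliminaries and lemmas

We fix $\beta,\lambda,\kappa,\delta$ as in (1.2), and one of the following sequences of means:

- (M1) $S(\mu_n)x=n^{-2}\sum_{i,j=0}^{n-1}S_1^iS_2^jx$;
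- (M2) $S(\mu_n)x=t_n^{-1}\int_0^{t_n}S(t)x\,dt$;
- (M3) $S(\mu_n)x=t_n^{-1}\int_0^\infty e^{-t/t_n}S(t)x\,dt$.

In (M1), $S_1$ and $S_2$ are commuting nonexpansive mappings, $S(i,j)=S_1^iS_2^j$, and we set $b=1$. In (M2) and (M3), $\{S(t):t\ge0\}$ is a strongly continuous nonexpansive semigroup with $S(0)=I$, and $t_n=n^b$ for a fixed $b>0$. We always assume $F\ne\emptyset$.

The weights are always *admissible*: $\{\alpha_n\}\subset(0,1-\beta]$ is nonincreasing, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. They are of *power type* $a\in(0,1]$ if in addition

$$\alpha_n\asymp n^{-a},\qquad \alpha_n-\alpha_{n+1}=O(n^{-a-1}).$$

Here $\asymp$ means that the ratio of the two sides eventually lies between positive constants. The letters $c,C$ denote positive constants that may change from line to line.

An *instance* is a choice of $H,\mathcal S,M,T$ and $u\in H$ with $\operatorname{dist}(u,F)=1$. Its iterates are given by (1.2) with $A=I$, $\gamma f\equiv u$ and $x_1=u$. By [3], they converge to $p=P_Fu$. An instance is *linear* if $T=I$, $M$ is a bounded skew-adjoint linear operator, every $S(t)$ is an orthogonal linear operator, and $F=\{0\}$.

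Consider indices $1\le i_1<j_1\le i_2<j_2\le\dots\le i_k<j_k\le N$. We say that they give $k$ *$\varepsilon$-fluctuations* up to time $N$ if

$$\|x_{i_l}-x_{j_l}\|>\varepsilon,\quad 1\le l\le k,$$

and $k$ *$\varepsilon$-returns* if

$$\|x_{i_l}-p\|<\varepsilon\quad\text{and}\quad\|x_{j_l}-u\|<\varepsilon,\quad 1\le l\le k.$$

Let $\Phi_\varepsilon(N)$ and $R_\varepsilon(N)$ be the largest numbers of $\varepsilon$-fluctuations and $\varepsilon$-returns up to time $N$, over all instances.

The first two lemmas compare consecutive means.

**Lemma 2.1** *There are $C$ and $n_0$, depending only on $b$, such that for $n\ge n_0$ and $y\in H$,*

$$\|S(\mu_{n+1})y-S(\mu_n)y\|\le\frac Cn\Big(\int\|S(t)y-y\|^2\,d\mu_n(t)\Big)^{1/2}.$$

*Proof* Put $\phi(t)=\|S(t)y-y\|$. The left side is at most $\int\phi\,d|\mu_{n+1}-\mu_n|$. Since $\|S(s+t)y-S(s)y\|\le\phi(t)$, we have

$$\phi(s+t)\le\phi(s)+\phi(t),\qquad \phi(s)\le\phi(s+t)+\phi(t).$$

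In (M1) and (M2), $\mu_n$ is the uniform distribution on $B_n=\{0,\dots,n-1\}^2$ or $B_n=[0,t_n]$. The set $B'=\{t:2t\in B_n\}$ satisfies $\mu_n(B')\ge1/4$ and $B'+B'\subset B_n$. Integrating the second inequality over $t\in B'$ gives $\phi\le8\int\phi\,d\mu_n$ on $B'$. For large $n$ we have $B_{n+1}\subset B'+B'+B'$, so $\phi\le24\int\phi\,d\mu_n$ on $B_{n+1}$. Since $\|\mu_{n+1}-\mu_n\|\le C/n$, the claim follows.

In (M3), put $q=t_n/t_{n+1}$. For large $n$,

$$\int\Big(\frac{d\mu_{n+1}}{d\mu_n}-1\Big)^2d\mu_n=\frac{(1-q)^2}{2q-1}\le\frac C{n^2},$$

and the Cauchy–Schwarz inequality gives the claim. □

The next proof uses the variance argument familiar from nonlinear ergodic theory (compare [1]).

**Lemma 2.2** *For (M2) and (M3), $n\ge n_0$ and $y\in H$,*

$$\|S(\mu_{n+1})y-S(\mu_n)y\|\le\frac Cn\|y-S(\mu_n)y\|.$$

*Proof* For (M2), the point $w=w(t)=t^{-1}\int_0^tS(s)y\,ds$ minimizes $\psi(x)=\int_0^t\|S(s)y-x\|^2ds$. Hence, for $0<h<t$,

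$$\psi(w)\le\psi(S(h)w)\le\int_0^h\|S(s)y-S(h)w\|^2ds+\int_0^{t-h}\|S(s)y-w\|^2ds.$$

Subtract the last integral, divide by $h$ and let $h\to0$. This gives $\|S(t)y-w\|\le\|y-w\|$, that is, $\|w'(t)\|\le\|y-w(t)\|/t$. By Gronwall's inequality,

$$\|w(t_{n+1})-w(t_n)\|\le(t_{n+1}/t_n-1)\|y-w(t_n)\|.$$

For (M3), put $w=S(\mu_n)y$ and $\psi(x)=\int\|S(s)y-x\|^2d\mu_n(s)$. In the same way,

$$\psi(w)\le\int_0^h\|S(s)y-S(h)w\|^2d\mu_n(s)+e^{-h/t_n}\psi(w),$$

so $\psi(w)\le\|y-w\|^2$. Thus $\psi(y)=\psi(w)+\|y-w\|^2\le2\|y-w\|^2$, and Lemma 2.1 applies. □

We now construct the pencil. In finite dimension, the eigenvalue branches of a self-adjoint pencil are analytic by Rellich's theorem (see [10]), so we first work in infinite dimension. We couple one vector to a multiplication operator, as in the Friedrichs model [6]. The coupling is chosen so that Cauchy's formula switches the eigenvalue on and off.

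**Lemma 2.3** *There are absolute constants $\nu_0\in(0,1/4]$ and $C$ with the following property. Let $0<\nu\le\nu_0$ and $h>0$. Let $I_j=(\rho_j-h,\rho_j+h)$, $1\le j\le m$, be subintervals of $[1/2,1]$ with $\rho_{j+1}-\rho_j\ge4h$. Put*

$$r(s)=\nu^2h\Big(1-\frac{(s-\rho_j)^2}{h^2}\Big)^4\ \text{ on }I_j,\qquad r(s)=0\ \text{ outside }\bigcup_jI_j.$$

*Then there exist a separable complex Hilbert space $\mathcal H$, a unit vector $u$, bounded self-adjoint operators $K,L$, and maps $\sigma:\mathbb R\to\mathbb R$ and $v:\mathbb R\to\mathcal H$ such that:*

(i) *$\|K\|\le C$, $L^3=L$, $\ker L=\mathbb Cu$ and $Ku\ne0$;*

(ii) *$(K+sL)v(s)=\sigma(s)v(s)$ and $\|v(s)-u\|\le C\nu$ for all $s$;*

(iii) *$r/2\le\sigma\le r$, and $\sigma$ is $C\nu^2$-Lipschitz;*

(iv) *$v$ is $(C\nu/h)$-Lipschitz on $\mathbb R$ and $C\nu$-Lipschitz on $[0,1/4]$.*

*Proof* Let $\Gamma$ be the union of the positively oriented circles $|z-\rho_j|=h$, with arc length measure. On the $j$th circle put $w=(z-\rho_j)/h$ and $q(z)=\nu^2h(1-w^2)^4$. Then

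$$dz=iw\,|dz|,\qquad |q(z)|=16\nu^2h\,|\operatorname{Im}z|^4/h^4.$$

Choose a measurable $g=(g_1,g_2):\Gamma\to\mathbb C^2$ with $|g_1|=|g_2|$ and $\overline{g_1}g_2=-wq/(4\pi)$. Then $0<\|g\|^2\le C\nu^2h^2m\le C\nu^2$.

Let $s$ be real and $k\in\{2,4\}$. On the $j$th circle,

$$|q(z)|\,|z-s|^{-k}\le C\nu^2h\,(h+|s-\rho_j|)^{-k}.$$

Indeed, use $|z-s|\ge|\operatorname{Im}z|$ if $|s-\rho_j|\le2h$, and $|z-s|\ge(h+|s-\rho_j|)/3$ otherwise. Since the centers are $4h$-separated, summing over $j$ gives

$$\int_\Gamma\frac{|g(z)|^2}{|z-s|^k}\,|dz|\le C\nu^2h^{2-k},\quad k=2,4. \tag{2.1}$$

Define the Hermitian matrices

$$B_s(z)=\begin{pmatrix}0&\bar z-s\\ z-s&0\end{pmatrix}=B_0(z)+sL_0,\qquad L_0=\begin{pmatrix}0&-1\\-1&0\end{pmatrix}.$$

On $\mathcal H=\mathbb C\oplus L^2(\Gamma;\mathbb C^2)$, with inner products linear in the first variable, set

$$u=(1,0),\qquad K(\zeta,\varphi)=(\langle\varphi,g\rangle,\ \zeta g+B_0\varphi),\qquad L(\zeta,\varphi)=(0,L_0\varphi).$$

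These operators are self-adjoint and satisfy (i).

The eigenvalues of $B_s(z)$ are $\pm|z-s|$. Thus, for real $t$ with $|t|\le\frac12\operatorname{dist}(s,\Gamma)$,

$$\|(t-B_s(z))^{-1}\|\le2/|z-s|,\quad z\in\Gamma\setminus\mathbb R. \tag{2.2}$$

For such $t$, put $\xi(s,t)=(t-B_s)^{-1}g$ and $G(s,t)=\langle\xi(s,t),g\rangle\in\mathbb R$. By (2.1), $\|\xi(s,t)\|\le C\nu$. We choose $\nu_0$ so that this is at most $1$. The vector $(1,\xi(s,t))$ is an eigenvector of $K+sL$ with eigenvalue $t$ whenever $t=G(s,t)$.

Cauchy's formula gives

$$G(s,0)=-2\operatorname{Re}\int_\Gamma\frac{\overline{g_1}g_2}{z-s}\,|dz|=\operatorname{Re}\frac1{2\pi i}\int_\Gamma\frac{q(z)}{z-s}\,dz=r(s)$$

for $s\notin\Gamma$. By dominated convergence, it holds for all real $s$. So outside $\bigcup I_j$ the equation $t=G(s,t)$ has the solution $\sigma(s)=0$.

For $s\in I_j$ we have $0<r(s)\le2\nu^2\operatorname{dist}(s,\Gamma)<\frac12\operatorname{dist}(s,\Gamma)$. The function $G$ is smooth there, with

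$$\partial_tG=-\|\xi\|^2,\qquad\partial_sG=\langle L_0\xi,\xi\rangle.$$

Hence $t\mapsto t-G(s,t)$ has value $-r(s)$ at $0$ and slope in $[1,2]$. It has a unique zero $\sigma(s)\in[r(s)/2,r(s)]$, and the implicit function theorem gives $|\sigma'(s)|\le\|\xi\|^2\le\min\{1,C\nu^2\}$. Since $\sigma$ tends to zero at the endpoints of each $I_j$, (iii) follows. With $v(s)=(1,\xi(s,\sigma(s)))$, we also have (ii).

Finally, fix $z\in\Gamma\setminus\mathbb R$. The map $s\mapsto\sigma(s)-B_s(z)$ is $2$-Lipschitz. By (2.2), $s\mapsto\xi(s,\sigma(s))(z)$ is Lipschitz, and its derivative is at most $8|g(z)|/|z-s|^2$ in norm almost everywhere. Minkowski's integral inequality and (2.1) give the first part of (iv). For $s\le1/4$ we have $|z-s|\ge1/4$, which gives the second part. □

## 3 Main results

For $N\ge1$, put

$$\hat\alpha_N=\max\{\alpha_N,1/N\},\qquad U=\hat\alpha_N^{-1/2},\qquad V=N\hat\alpha_N.$$

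Thus $V\ge1$, $N=U^2V$, and $U\to\infty$ as $N\to\infty$. We begin with the lower bound.

**Theorem 3.1** *Let the weights be admissible and the means be one of (M1)–(M3). Let $Q\ge1$ and $0<\varepsilon<1/2$. There are $c_0\in(0,1)$ and $N_0$ such that the following statements hold whenever $N\ge N_0$ and*

$$\alpha_n\le Q\hat\alpha_N\quad\text{for all }n\ge2^{-1/b}N. \tag{3.1}$$

(i) *If $V\ge1/c_0$, some instance has at least $c_0\min\{U,V\}$ $\varepsilon$-returns up to time $N$.*

(ii) *If $V\le c_0U$, some instance has at least $c_0U$ $(2-\varepsilon)$-fluctuations up to time $N$.*

(iii) *In all cases, some instance has at least $c_0^2U$ $(1-2\varepsilon)$-fluctuations up to time $N$.*

*These instances may be taken linear and finite-dimensional.*

*Proof* Let $0<\eta\le\min\{1/8,\nu_0\}$, to be fixed at the end. The constants $c,C$, and those in the $O$-notation, do not depend on $\eta$ or $N$. We take $N$ large in terms of $\eta$. Put $\nu=\eta^2$ and $\omega=\eta/U$.

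First, we define the instance. Let an integer $m\ge1$ and a number $h$ satisfy

$$\eta/V\le h\le1/(8m). \tag{3.2}$$

Divide $[1/2,1]$ into $m$ closed cells of equal length. Let $I_j$ be the open interval of length $2h$ with the same left endpoint as the $j$th cell, and apply Lemma 2.3. The function $\sigma$ vanishes on $[0,1/2]$ and on the right half of every cell.

Let $\tau_n$ equal $(n-1)/2$, $t_n/2$ or $t_n$ in (M1), (M2) or (M3), respectively. Regard $\mathcal H$ as a real Hilbert space, and set

$$T=I,\qquad M=\frac{i\omega}\lambda K,\qquad S(t)=\exp\Big(-\frac{i\omega t}{\tau_N}L\Big).$$

In (M1), take $S_1=S(1)$ and $S_2=I$. The operator $M$ is bounded and skew-adjoint, hence maximal monotone. Since $L^3=L$ and $0<\omega/\tau_N<2\pi$, we have $F(\mathcal S)=\mathbb Cu$. As $Ku\ne0$, it follows that $F=\{0\}$. So this is a linear instance, with $p=0$.

Put $s_n=\tau_n/\tau_N$. If $n<N$ and $s_{n+1}>1/4$, then

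$$c/N\le s_{n+1}-s_n\le C/N. \tag{3.3}$$

Also, $hN\ge\eta U^2$ is large, and $s_n\ge1/2$ implies $n\ge2^{-1/b}N$. Let $E\subset[1/2,1]$ be an interval of length $|E|\ge h$, and let $k,l$ be the first and last indices with $s_n\in E$. By (3.1) and (3.3),

$$l-k\ge cN|E|,\qquad \sum_{n=k}^{l-1}\alpha_n\le CV|E|,\qquad \sum_{n=k}^{l-1}\alpha_n\ge cV|E|\ \text{ if }V>1. \tag{3.4}$$

The last estimate uses $\hat\alpha_N=\alpha_N$, which holds when $V>1$.

Next, we reduce the iteration to a scalar one. As in adiabatic theory [9], we follow the moving eigenvector. Define

$$\theta_n=(1-\beta)\omega\sigma(s_n),\qquad\zeta_1=1,\qquad\zeta_{n+1}=\alpha_n+(1-\alpha_n)e^{-i\theta_n}\zeta_n.$$

Then $|\zeta_n|\le1$ and $0\le\theta_n\le\omega\le\eta$. We claim that

$$\|x_n-\zeta_nu\|\le C\eta,\quad1\le n\le N. \tag{3.5}$$

The measure $\mu_n$ (its first marginal in (M1)) has first moment $\tau_n$ and second moment at most $2\tau_n^2$. Hence, in operator norm and for $n\le N$,

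$$S(\mu_n)=I-i\omega s_nL+O(\omega^2),\qquad J_\lambda^M=I-i\omega K+O(\omega^2).$$

Write $x_{n+1}=\alpha_nu+\Lambda_nx_n$, where

$$\Lambda_n=\beta I+(1-\beta-\alpha_n)S(\mu_n)J_\lambda^M,\qquad\|\Lambda_n\|\le1-\alpha_n.$$

For $v_n=v(s_n)$, Lemma 2.3(ii) gives

$$\Lambda_nv_n=(1-\alpha_n)e^{-i\theta_n}v_n+O(\omega^2+\alpha_n\omega).$$

Therefore $e_n=\|x_n-\zeta_nv_n\|$ satisfies $e_1\le C\nu$ and

$$e_{n+1}\le(1-\alpha_n)e_n+C(\nu+\omega)\alpha_n+C\omega^2+\|v_{n+1}-v_n\|. \tag{3.6}$$

By Lemma 2.3(iv), the terms $\|v_{n+1}-v_n\|$ with $s_{n+1}\le1/4$ have sum at most $C\nu$. Each of the others is at most $C\nu/(hN)$, by (3.3). For $n\le N$, the products $\pi_{k,n}=\prod_{k<j<n}(1-\alpha_j)$ satisfy

$$\sum_{k<n}\alpha_k\pi_{k,n}\le1,\qquad\sum_{k<n}\pi_{k,n}\le\min\{N,1/\alpha_N\}=U^2.$$

Iterating (3.6) and using (3.2), we get

$$e_n\le C\Big(\nu+\omega+\omega^2U^2+\frac\nu{hV}\Big)\le C\eta.$$

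Since $\|v_n-u\|\le C\nu$, this proves (3.5).

Put $\Theta=\omega\nu^2h=\eta^5h/U$. If $k,l$ are the first and last indices with $|s_n-\rho_j|\le h/2$, then Lemma 2.3(iii) gives

$$c\Theta\le\theta_n\le\Theta\quad(k\le n\le l),\qquad\sum_{n=k}^{l-1}|\theta_{n+1}-\theta_n|\le C\Theta. \tag{3.7}$$

We now produce returns. Suppose that $V\ge1/\eta$, and take

$$m=\lfloor\min\{\eta V,\eta^6U\}\rfloor\ge1,\qquad h=1/(8m).$$

Then $hV\ge1/(8\eta)$, so (3.2) holds. Moreover,

$$\hat\alpha_N/\Theta=8m/(\eta^5U)\le8\eta.$$

Fix a cell, let $k,l$ be as in (3.7), and put $\chi_n=\alpha_n/(1-e^{-i\theta_n})$ for $k\le n\le l$. By (3.1), (3.7) and the monotonicity of the weights,

$$\max_{k\le n\le l}|\chi_n|+\sum_{n=k}^{l-1}|\chi_{n+1}-\chi_n|\le C\hat\alpha_N/\Theta\le C\eta.$$

We have the identity

$$\zeta_{n+1}-\chi_{n+1}=(1-\alpha_n)e^{-i\theta_n}(\zeta_n-\chi_n)-\alpha_ne^{-i\theta_n}\chi_n+\chi_n-\chi_{n+1}.$$

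By (3.4), $\sum_{n=k}^{l-1}\alpha_n\ge c/\eta$. Iterating the identity yields

$$|\zeta_l|\le Ce^{-c/\eta}+C\eta\le C\eta.$$

On the right half of the cell, $\zeta_{n+1}-1=(1-\alpha_n)(\zeta_n-1)$. By (3.4) again, $|\zeta_n-1|\le2e^{-c/\eta}\le C\eta$ at the last index of the cell. In view of (3.5), every cell gives a $C\eta$-return. The number of cells is

$$m\ge\tfrac12\eta^6\min\{U,V\}. \tag{3.8}$$

We next produce fluctuations of size nearly $2$. This time take

$$m=\max\{1,\lfloor\eta V\rfloor\},\qquad h=\eta/V.$$

Since $\eta V/2\le m\le V$, (3.2) holds.

Let $k$ be the first index with $s_k\in I_j$. We claim that $|\zeta_k-1|\le C\eta$. For $j=1$ we have $\zeta_k=1$. For $j\ge2$ we have $m\le\eta V$, so by (3.4) the weights on the right half of the preceding cell sum to at least $c/\eta$. Since $\theta_n=0$ there, the claim follows.

By (3.4), the weights on $I_j$ sum to at most $C\eta$. Since $|\zeta_{n+1}-e^{-i\theta_n}\zeta_n|\le2\alpha_n$, (3.5) gives

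$$\Big\|x_n-\exp\Big(-i\sum_{l=k}^{n-1}\theta_l\Big)u\Big\|\le C\eta\quad\text{whenever }s_n\in I_j.$$

By (3.4) and (3.7), the angle in this formula increases across $I_j$ by at least

$$cNh\Theta=c\eta^7U/V,$$

in steps of at most $\eta$. Suppose that $U/V\ge C\eta^{-7}$, with $C$ large enough. Then $I_j$ contains at least $c\eta^7U/V$ successive stretches on which the angle increases by an amount in $[\pi,\pi+\eta]$. Each stretch gives a $(2-C\eta)$-fluctuation. Their total number is at least

$$m\,c\eta^7U/V\ge c\eta^8U. \tag{3.9}$$

Now fix $\eta$ so that all the errors $C\eta$ are less than $\varepsilon$, and then take $c_0$ small enough. Statements (i) and (ii) follow from (3.8) and (3.9). If $V\le c_0U$, then (ii) implies (iii). Otherwise $V\ge1/c_0$ for large $N$, and (i) implies (iii), because each $\varepsilon$-return is a $(1-2\varepsilon)$-fluctuation.

Finally, we pass to finite dimension. Since $L^3=L$, there are increasing finite-dimensional complex subspaces $\mathcal H_k$ that are $L$-invariant, contain $u$ and $Ku$, and have dense union. Let $P_k$ be the orthogonal projections onto them, and replace $K$ by $P_kKP_k$. This gives a linear instance on $\mathcal H_k$, because $P_kKP_ku=Ku\ne0$. The operators $P_kKP_k$ are self-adjoint and converge strongly to $K$, so the resolvents converge strongly too. Hence the first $N$ iterates converge as $k\to\infty$. The finitely many strict inequalities that define the fluctuations and returns therefore hold for large $k$. □

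The matching upper bound allows nonlinear operators and general $f$ and $A$.

**Theorem 3.2** *Let the weights be of power type $a\in(0,1]$ and the means be one of (M1)–(M3). Let $A$ be self-adjoint with $A\ge\bar\gamma I$ and $\alpha_1\|A\|\le1-\beta$. Let $f$ be an $\alpha$-contraction with $\gamma_0=\bar\gamma-\gamma\alpha>0$. For $p\in F$, put*

$$D=\max\{\|x_1-p\|,\ \|\gamma f(p)-Ap\|/\gamma_0\}.$$

*Then the sequence (1.2) satisfies*

$$\|x_{n+1}-x_n\|\le CDn^{a/2-1},\quad n\ge1,$$

*where $C$ depends only on the weights and on $b,\beta,\delta,\kappa,\gamma_0,\|A\|$.*

*Proof* Write (1.2) as $x_{n+1}=\Psi_nx_n$. The mappings $\delta I+(1-\delta)T$, $J_\lambda^M$ and $S(\mu_n)$ are nonexpansive and fix $p$. Also, $\|(1-\beta)I-\alpha_nA\|\le1-\beta-\alpha_n\bar\gamma$. So $\Psi_n$ is $(1-\gamma_0\alpha_n)$-Lipschitz, and $\Psi_np-p=\alpha_n(\gamma f(p)-Ap)$. By induction, $\|x_n-p\|\le D$.

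Put $z_n=\delta x_n+(1-\delta)Tx_n$, $w_n=S(\mu_n)y_n$ and $d_n=\|x_{n+1}-x_n\|$. Then

$$x_{n+1}=\beta x_n+(1-\beta)w_n+\alpha_n\big(\gamma f(x_n)-Aw_n\big),\qquad\|\gamma f(x_n)-Aw_n\|\le CD. \tag{3.10}$$

Comparing $\Psi_{n+1}x_{n+1}$ and $\Psi_nx_n$ with $\Psi_{n+1}x_n$, we obtain

$$d_{n+1}\le(1-\gamma_0\alpha_{n+1})d_n+\frac{CD\alpha_n}n+\|S(\mu_{n+1})y_n-S(\mu_n)y_n\|. \tag{3.11}$$

By Lemma 2.1, for $n\ge n_0$ the last term is at most $CE_n/n$, where

$$E_n^2=\int\|S(t)y_n-y_n\|^2d\mu_n(t)=\int\|S(t)y_n-w_n\|^2d\mu_n(t)+\|w_n-y_n\|^2.$$

We next estimate $E_n$ on average. The first two inequalities below are those used in [3]. The third follows from the variance identity, and the fourth from (3.10):

$$\begin{aligned}
\|z_n-p\|^2&\le\|x_n-p\|^2-\tfrac{\delta-\kappa}{1-\delta}\|x_n-z_n\|^2,\\
\|y_n-p\|^2&\le\|z_n-p\|^2-\|z_n-y_n\|^2,\\
\|w_n-p\|^2&\le\|y_n-p\|^2-\int\|S(t)y_n-w_n\|^2d\mu_n(t),\\
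\|x_{n+1}-p\|^2&\le\beta\|x_n-p\|^2+(1-\beta)\|w_n-p\|^2-\beta(1-\beta)\|x_n-w_n\|^2+CD^2\alpha_n.
\end{aligned}$$

We also have $\|w_n-y_n\|\le\|w_n-x_n\|+\|x_n-z_n\|+\|z_n-y_n\|$ and $d_n\le\|w_n-x_n\|+CD\alpha_n$. Combining these estimates gives

$$c(d_n^2+E_n^2)\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+CD^2\alpha_n.$$

Thus, over any $l$ consecutive indices $k$ in $[n/2,n]$,

$$\sum_k(d_k^2+E_k^2)\le CD^2(1+l\alpha_n). \tag{3.12}$$

Let $n$ be large. Since $n\alpha_n\ge c$, (3.12) provides $k_0\in[n/2,3n/4]$ with $d_{k_0}\le CD\sqrt{\alpha_n}$. Put $\varrho=1-\gamma_0\alpha_n$. Iterating (3.11) from $k_0$ gives

$$d_n\le\varrho^{n/4}d_{k_0}+\frac Cn\sum_{k=k_0}^{n-1}\varrho^{n-1-k}(D\alpha_n+E_k).$$

Split the sum, starting from its upper end, into blocks of $\lceil1/\alpha_n\rceil$ indices, the last block possibly shorter. By (3.12) and the Cauchy–Schwarz inequality, the sum of $D\alpha_n+E_k$ over a block is at most $CD\alpha_n^{-1/2}$. On block $j=0,1,\dots$ the powers of $\varrho$ are at most $e^{-\gamma_0j}$. Also, $\varrho^{n/4}\le C/(n\alpha_n)$. Hence

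$$d_n\le\frac{CD}{n\sqrt{\alpha_n}}\le CDn^{a/2-1}.$$

The finitely many remaining $n$ are covered by $d_n\le2D$. □

Together, the two theorems give the exact orders. They do not depend on $b$.

**Corollary 3.3** *Let the weights be of power type $a\in(0,1]$ and the means be one of (M1)–(M3). Then, as $N\to\infty$:*

(i) *$\Phi_\varepsilon(N)\asymp N^{a/2}$ if $0<\varepsilon<1$;*

(ii) *$\Phi_\varepsilon(N)\asymp N^{a/2}$ if $a>2/3$ and $0<\varepsilon<2$;*

(iii) *$\Phi_\varepsilon(N)$ is bounded if $a<2/3$ and $\varepsilon>1$;*

(iv) *$R_\varepsilon(N)\asymp N^{\min\{a/2,1-a\}}$ if $a<1$ and $0<\varepsilon<1/2$.*

*The lower bounds are attained by finite-dimensional linear instances.*

*Proof* Condition (3.1) holds for all $N$ with a fixed $Q$. Moreover, $U\asymp N^{a/2}$ and $V\asymp N^{1-a}$, so $V/U\to0$ when $a>2/3$. All the lower bounds now follow from Theorem 3.1.

For an instance, Theorem 3.2 applies with $D=1$ and gives $\sum_{n<N}d_n\le CN^{a/2}$. This proves the upper bounds in (i) and (ii), and also $R_\varepsilon(N)\le CN^{a/2}/(1-2\varepsilon)$. Since $\|x_{n+1}-p\|\le\|x_n-p\|+\alpha_n$, we also have

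$$(1-2\varepsilon)R_\varepsilon(N)\le\sum_{n<N}\alpha_n\le CN^{1-a}$$

for $a<1$. This proves (iv).

For (iii), translate so that $p=0$. Then $\|x_n\|\le1$ and $\|x_{n+1}-\alpha_nu\|\le(1-\alpha_n)\|x_n\|$. Hence $\langle x_{n+1}-x_n,x_n\rangle\le\alpha_n\langle u-x_n,x_n\rangle$, which gives

$$\|x_n-u/2\|^2\le\frac14+\frac{d_n}{\alpha_n}\le\frac14+Cn^{3a/2-1}.$$

If $a<2/3$ and $\varepsilon>1$, the iterates therefore lie in a ball of diameter $\varepsilon$ from some index on, and this index does not depend on the instance. □

Other monotone weights do not restore a fluctuation bound, and the failure is visible on a single trajectory.

**Corollary 3.4** *Let the weights be admissible and the means be one of (M1)–(M3). Then $\Phi_\varepsilon(N)\to\infty$ for every $0<\varepsilon<1$. Moreover, there is a linear instance in a separable Hilbert space such that*

$$\sup_{n_1<n_2<\cdots}\ \sum_k\|x_{n_{k+1}}-x_{n_k}\|^q=\infty\quad\text{for every }q\in[1,\infty).$$

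*If the weights are of power type $a$ and $0<\varepsilon_N\to0$, there is also a single linear instance with at least $cN^{a/2}$ $\varepsilon_N$-fluctuations up to time $N$, for infinitely many $N$.*

*Proof* Choose an integer $l\ge\max\{2,2^{1/b}\}$. Since $\hat\alpha_n\ge1/n$, we have $\hat\alpha_{l^{j-1}}\le l^2\hat\alpha_{l^j}$ for infinitely many $j$. For these $j$, (3.1) holds with $N=l^j$ and $Q=l^2$. Since $\Phi_\varepsilon$ is nondecreasing, Theorem 3.1(iii) proves the first assertion.

For each $k\ge1$, take an instance from that theorem with anchor $u_k$ and at least $2^{k^2}$ fluctuations larger than $1/2$. The operators $M$ and the generators of the semigroups are uniformly bounded. So their direct sum, with anchor $u=\bigoplus_k2^{-k/2}u_k$, is a linear instance. Its $k$th component has at least $2^{k^2}$ fluctuations larger than $2^{-k/2-1}$. This proves the second assertion.

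For the last assertion, use instead the instances belonging to times $N_k\to\infty$ with $\varepsilon_{N_k}\le2^{-k/2-1}$. □

Our last result shows that the polynomial growth needs the composition. Case (i) is the standard estimate for a single mapping (compare [17]).

**Corollary 3.5** *In Theorem 3.2, let $a<1$, and assume one of the following:*

(i) *$S(t)=I$ for all $t$;*

(ii) *$M=0$, $T=I$, and the means are (M2) or (M3).*

*Then $\|x_{n+1}-x_n\|\le CD/n$. In particular, there are at most $CD\varepsilon^{-1}\log N$ $\varepsilon$-fluctuations up to time $N\ge2$.*

*Proof* In case (i), the last term of (3.11) vanishes. In case (ii), $y_n=x_n$, so Lemma 2.2 and (3.10) bound that term by $C(d_n+D\alpha_n)/n$. Since $n\alpha_n\to\infty$, in both cases

$$d_{k+1}\le(1-\gamma_0\alpha_{k+1}/2)d_k+CD\alpha_k/k$$

for large $k$. Iterating from $\lceil n/2\rceil$ gives $d_n\le2De^{-cn\alpha_n}+CD/n\le CD/n$. □

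**Remark 3.6** The strict pseudocontraction can replace the resolvent in the examples. Take $M=0$ and $T=\exp(-i\omega K/(1-\delta))$. For large $N$ we have $F(T)=\ker K$ and $\delta I+(1-\delta)T=I-i\omega K+O(\omega^2)$, so the proof of Theorem 3.1 gives the same counts. With the means (M1)–(M3), the lower bounds therefore also apply to the convex minimization scheme of [3, Corollary 3.2].

**Remark 3.7** The iterates of an instance lie in the closed unit ball about $p$, so $\Phi_\varepsilon=0$ for $\varepsilon\ge2$. Corollary 3.3 thus determines the order of $\Phi_\varepsilon(N)$ except in two borderline cases, which we do not settle: $a=2/3$ with $1\le\varepsilon<2$, and $a<2/3$ with $\varepsilon=1$. We claim no lower bound in a fixed finite dimension.
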